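# A CAPACITY CRITERION FOR THE CONVERGENCE OF FRICTIONLESS CONTACT PROBLEMS IN LINEAR ELASTICITY

Claude

*Autonomous unpublished manuscript*

We consider a linearly elastic body which occupies a fixed bounded Lipschitz domain and is in frictionless contact with a foundation described by a convex potential. We perturb the elasticity tensor, the clamped part, the contact surface and the contact law, assuming uniform ellipticity bounds and a positive lower bound on the measure of the clamped part. We prove that the displacements converge strongly for every load if and only if two conditions hold. The first is that the tensors converge weakly\* and their divergences converge in $H^{-1}$. The second is that a single sequence of numbers, built from scalar capacities of the boundary data, tends to zero. For a rigid-plastic layer with a nonnegative measurable thickness and square integrable loads, we also prove that the displacement is Hölder continuous with respect to the thickness, measured in a capacitary distance. In dimension three, the exponent cannot be chosen independently of the ellipticity bounds.

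*AMS 2010 Subject Classification:* 49J45, 49J40, 31C15, 74M15.

*Key words:* contact problem, elastic material, Mosco convergence, capacity, convergence criterion, Hölder estimate.

## 1. INTRODUCTION

The equilibrium of an elastic body pressed against a foundation is often obtained by minimizing a convex energy; see [6, 15]. The material coefficients and the response of the foundation are known only approximately. It is therefore natural to ask which perturbations of these data have a small effect on the displacement. We study this question for the following problem.

**Problem $\mathcal P$.** Find $u\in X=H^1(\Omega)^d$ which minimizes
$$J(v)=\frac12\int_\Omega \mathcal E\varepsilon(v)\cdot\varepsilon(v)\,dx+\int_\Gamma j(x,v(x))\,da-\langle f,v\rangle .\tag{1.1}$$

Here $\mathcal E$ is the elasticity tensor and $f$ is the load. The function $j$, with values in $[0,\infty]$, describes both the clamping and a frictionless contact law. We compare this problem with a sequence of perturbations.

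**Problem $\mathcal P_n$.** Find $u_n\in X$ which minimizes (1.1) with $\mathcal E_n,j_n,f_n$ in place of $\mathcal E,j,f$.

Our starting point is Theorem 5.1 of Sofonea [14]. It concerns a rigid foundation covered by a rigid-plastic layer with yield limit $F$ and constant thickness $g>0$. The tensor and the partition of the boundary are fixed. The theorem states that $u_n\to u$ if the forces converge weakly in $L^2$, $F_n\to F$ in $L^2$ and $g_n\to g$. Further sufficient conditions were obtained in [16]. Gariboldi, Ochal, Sofonea and Tarzia [7] gave a necessary and sufficient condition for convergence to the solution of a variational inequality, and applied it to this model. Their setting allows nonlinear operators, which we do not consider. Their condition bears on the sequence $\{u_n\}$, whose terms must be almost admissible and almost solve the limit inequality. It is not a condition on the data.

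Our main result, Theorem 5.1, characterizes the *data* for which the solutions converge strongly for every load. We assume that the tensors are uniformly elliptic and bounded and that the measures of the clamped parts are bounded away from zero. The contact laws are arbitrary convex frictionless laws which vanish when there is no penetration. No bound on them and no regularity in $x$ is required. The criterion consists of an explicit condition on $\mathcal E_n$ and of the convergence
$$2\,\mathcal C\Big(\frac{j_n+j}{2}\Big)-\mathcal C(j_n)-\mathcal C(j)\to0,\tag{1.2}$$
where $\mathcal C$ is an average of scalar capacities which involves neither the material nor the load.

The link between convergence of solutions and Mosco convergence is classical [11, 1]. The difficulty is to express the latter in terms of the data. The closest result we know is due to Dal Maso [2], who characterized the Mosco convergence of *scalar obstacles* through localized capacities of their level sets. For vector-valued functions, the integral representation theory of [3] describes the form of possible limits. On a Lipschitz boundary the normal is only measurable, and the constraint $v\cdot\nu\le g$ does not reduce to a scalar obstacle problem with obstacle $g$; see Example 5.4. Moreover, finite contact forces and rigid constraints may turn into each other in the limit. Condition (1.2) covers both phenomena and, to our knowledge, it is new. The idea of testing convergence on constant right-hand sides comes from the theory of Dirichlet problems in varying domains [17, 4].

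Our second result, Theorem 6.1, is a Hölder estimate for the rigid-plastic model with $L^2$ loads. The thickness is any measurable function with values in $[0,\infty]$, and perturbations are measured in capacity. The proof applies Widman's hole-filling device [19] to the level sets of $|u|$ rather than to balls.

In Section 2 we study a scalar problem. In Section 3 we use it to prove that (1.2) is equivalent to the Mosco convergence of the boundary energies. Section 4 describes the model, Section 5 contains the main result, and Section 6 is devoted to the Hölder estimate.

Throughout, $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is a bounded connected open set with Lipschitz boundary $\Gamma$ and outward unit normal $\nu$. We write $H=H^1(\Omega)$ and $X=H^d$, with their usual inner products, and $v_\nu=v\cdot\nu$. Relations between functions hold almost everywhere, $\wedge$ and $\vee$ denote minimum and maximum, and $0\cdot\infty=0$.

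We use the following standard facts. The embedding and the trace map send $H$ compactly into $L^2(\Omega)$ and $L^2(\Gamma)$, and continuously into $L^4(\Omega)$ and $L^4(\Gamma)$. Composition with a Lipschitz function commutes with the trace and preserves weak convergence in $H^1$. The operations $\wedge,\vee$ are strongly continuous on $H$.

Since $\Gamma$ is locally a Lipschitz graph, it has a finite measurable partition $\{S_l\}$ with vectors $e_l\in\mathbb R^d$ such that $e_l\cdot\nu\ge1$ on $S_l$. There is also a field $\theta\in C^\infty(\overline\Omega)^d$ with
$$\theta\cdot\nu\ge1\quad\text{on }\Gamma,\tag{1.3}$$
see [8, Lemma 1.5.1.9]. We put $L=\max|\theta|$.

Functionals $\Phi_n$ converge to $\Phi$ in the sense of Mosco, written $\Phi_n\xrightarrow{M}\Phi$, if the following conditions hold.

$(M_1)$ For each $v\in X$ there are $v_n\to v$ with $\limsup\Phi_n(v_n)\le\Phi(v)$.

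$(M_2)$ If $v_n\rightharpoonup v$, then $\liminf\Phi_n(v_n)\ge\Phi(v)$.

We shall need the following case of Attouch's theorem [1, Theorem 3.66].

**THEOREM 1.1.** *Let $\Phi_n,\Phi:X\to[0,\infty]$ be convex, lower semicontinuous and zero at the origin. Then $\Phi_n\xrightarrow{M}\Phi$ if and only if, whenever $\mu\in\partial\Phi(u)$, there are $u_n\to u$ in $X$ and $\mu_n\to\mu$ in $X^*$ with $\mu_n\in\partial\Phi_n(u_n)$.*

## 2. THE STUDY OF A SCALAR PROBLEM

A *weight* is a measurable function $m:\Gamma\to[0,\infty]$. For a weight $m$ and an integer $k\ge1$ we set
$$\Psi_m(y)=\int_\Gamma m|y|\,da,\qquad c_k(m)=\min_{y\in H}\Big\{\frac12\|y-k\|_H^2+\Psi_m(y)\Big\}.\tag{2.1}$$
The functional $\Psi_m$ is convex and, by Fatou's lemma, lower semicontinuous. Hence there is a unique minimizer $z_{m,k}$. Truncation shows that $0\le z_{m,k}\le k$. Moreover, $c_k$ is nondecreasing in $m$ and $0\le c_k(m)\le k^2|\Omega|/2$. For two weights we define
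$$\Delta_k(m,m')=2c_k\Big(\frac{m+m'}2\Big)-c_k(m)-c_k(m').$$

**LEMMA 2.1.** *Let $z=z_{m,k}$ and $\mu(\varphi)=(k-z,\varphi)_H$. The following statements hold.*

i) *If $\varphi\ge0$, then $0\le\mu(\varphi)\le\Psi_m(\varphi)$. If $0\le\varphi\le z$, then $\mu(\varphi)=\Psi_m(\varphi)$.*

ii) $\Delta_k(m,m')\ge\frac14\|z_{m,k}-z_{m',k}\|_H^2$.

iii) *If $m\le\widetilde m$, then $c_k(\widetilde m+m')-c_k(m+m')\le c_k(\widetilde m)-c_k(m)$ for every weight $m'$.*

*Proof.* i) We have $\mu\in\partial\Psi_m(z)$ and $\Psi_m$ is positively homogeneous. Thus $\mu\le\Psi_m$ and $\mu(z)=\Psi_m(z)<\infty$. If $0\le\varphi\le z$, then
$$\Psi_m(z)=\Psi_m(\varphi)+\Psi_m(z-\varphi)\ge\mu(\varphi)+\mu(z-\varphi)=\Psi_m(z),$$
which forces $\mu(\varphi)=\Psi_m(\varphi)$. Next, let $\varphi\ge0$ and $t>0$. Since $\Psi_m((z-t\varphi)^+)\le\Psi_m(z)$, minimality gives
$$\|z-k\|_H\le\|(z-t\varphi)^+-k\|_H\le\|z-t\varphi-k\|_H .$$
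We square, divide by $t$ and let $t\to0$ to obtain $\mu(\varphi)\ge0$.

ii) Let $y$ be the minimizer for $(m+m')/2$. Twice its energy is the sum of its energies for $m$ and for $m'$. By strong convexity this sum is at least
$$c_k(m)+c_k(m')+\tfrac12\|y-z_{m,k}\|_H^2+\tfrac12\|y-z_{m',k}\|_H^2,$$
and the assertion follows.

iii) Let $y=z_{m+m',k}$ and $w=z_{\widetilde m,k}$. We use $y\wedge w$ as a competitor for $\widetilde m+m'$ and $y\vee w$ as a competitor for $m$. The sum of the two quadratic terms is the same as for $y$ and $w$. Writing $\widetilde m=m+b$ with $b\ge0$, we have
$$(\widetilde m+m')(y\wedge w)+m(y\vee w)\le m(y+w)+bw+m'y=(m+m')y+\widetilde m w.$$
Therefore $c_k(\widetilde m+m')+c_k(m)\le c_k(m+m')+c_k(\widetilde m)$. □

The next result is the counterpart, for the functionals $\Psi_m$, of the principle in [17, 4] mentioned above.

**THEOREM 2.2.** *Assume that $\Delta_k(m_n,m)\to0$ for each $k\ge1$, and let $0\le\varphi\in H$. The following statements hold.*

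i) *If $0\le\varphi_n\rightharpoonup\varphi$ in $H$, then $\liminf\Psi_{m_n}(\varphi_n)\ge\Psi_m(\varphi)$.*

ii) *There are $\varphi_n\to\varphi$ in $H$ with $0\le\varphi_n\le\varphi$ and $\limsup\Psi_{m_n}(\varphi_n)\le\Psi_m(\varphi)$.*

*Proof.* Write $z_k=z_{m,k}$ and $z_{n,k}=z_{m_n,k}$, and let $\mu_k,\mu_{n,k}$ be the corresponding functionals in Lemma 2.1. By part ii) of that lemma, $z_{n,k}\to z_k$ in $H$, and so $\mu_{n,k}\to\mu_k$ in $H^*$. We claim that
$$\sup_k\mu_k(\varphi)=\Psi_m(\varphi),\qquad\text{and}\qquad \varphi\wedge z_k\to\varphi\ \text{ in }H\ \text{ if }\Psi_m(\varphi)<\infty.\tag{2.2}$$
Let $s=\sup_k\mu_k(\varphi)$. Since $s\le\Psi_m(\varphi)$, we may assume that $s<\infty$. Put $r_k=(\varphi-z_k)^+=\varphi-\varphi\wedge z_k$. The identity $\|r_k\|_H^2=(\varphi-z_k,r_k)_H$ reads
$$\|r_k\|_H^2+k\int_\Omega r_k\,dx=(\varphi,r_k)_H+\mu_k(r_k).\tag{2.3}$$
As $0\le\mu_k(r_k)\le\mu_k(\varphi)\le s$, the sequence $\{r_k\}$ is bounded in $H$ and tends to zero in $L^1(\Omega)$. Hence $r_k\rightharpoonup0$. Weak lower semicontinuity and Lemma 2.1 i) yield
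$$\Psi_m(\varphi)\le\liminf_k\Psi_m(\varphi\wedge z_k)=\liminf_k\mu_k(\varphi-r_k)\le s-\limsup_k\mu_k(r_k).$$
Thus $s=\Psi_m(\varphi)$ and $\mu_k(r_k)\to0$. Now (2.3) gives $r_k\to0$ in $H$, which proves (2.2).

i) For each $k$ we have $\Psi_{m_n}(\varphi_n)\ge\mu_{n,k}(\varphi_n)\to\mu_k(\varphi)$. We take the supremum over $k$ and use (2.2).

ii) We may assume that $\Psi_m(\varphi)<\infty$. For fixed $k$ we have $\varphi\wedge z_{n,k}\to\varphi\wedge z_k$ and
$$\Psi_{m_n}(\varphi\wedge z_{n,k})=\mu_{n,k}(\varphi\wedge z_{n,k})\to\mu_k(\varphi\wedge z_k)\le\Psi_m(\varphi).$$
By (2.2), we can take $\varphi_n=\varphi\wedge z_{n,k_n}$ with $k_n\to\infty$ slowly enough. □

## 3. THE STUDY OF THE BOUNDARY ENERGIES

Let $\mathcal J$ be the set of jointly measurable functions $j:\Gamma\times\mathbb R^d\to[0,\infty]$ which satisfy the following conditions for almost every $x$.

$(j_1)$ The function $j(x,\cdot)$ is convex and lower semicontinuous, and $j(x,0)=0$.

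$(j_2)$ If $\xi'\ne0$ and $\xi\cdot\nu(x)\le\xi'\cdot\nu(x)$, then $j(x,\xi)\le j(x,\xi')$.

The restriction $\xi'\neq0$ allows clamped points, at which $j(x,\xi)=\infty$ for all $\xi\ne0$. The set $\mathcal J$ is convex, and $(j_1)$ implies that
$$j(x,t\xi)\le t\,j(x,\xi)\qquad\forall\,t\in[0,1].\tag{3.1}$$

For every measurable $S\subset\Gamma$, the function $\xi\mapsto c_k(1_S\,j(\cdot,\xi))$ is lower semicontinuous. Indeed, if $\xi_n\to\xi$, the minimizers converge along a subsequence weakly in $H$ and almost everywhere on $\Gamma$, and Fatou's lemma applies. We may therefore define
$$\Phi_j(v)=\int_\Gamma j(x,v)\,da,\qquad \mathcal C(j)=\sum_{k\ge1}2^{-k}\int_{\mathbb R^d}c_k(j(\cdot,\xi))\,e^{-|\xi|}\,d\xi<\infty,$$
$$D(j',j)=2\,\mathcal C\Big(\frac{j'+j}2\Big)-\mathcal C(j')-\mathcal C(j)=\sum_{k\ge1}2^{-k}\int_{\mathbb R^d}\Delta_k\big(j'(\cdot,\xi),j(\cdot,\xi)\big)\,e^{-|\xi|}\,d\xi .\tag{3.2}$$
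The functional $\Phi_j$ is convex and lower semicontinuous on $X$. The integrands in (3.2) are nonnegative by Lemma 2.1 ii).

**THEOREM 3.1.** *Let $j_n,j\in\mathcal J$. Then $\Phi_{j_n}\xrightarrow{M}\Phi_j$ if and only if $D(j_n,j)\to0$.*

The necessity part relies on the following result.

**LEMMA 3.2.** *Let $j\in\mathcal J$ and $k\ge1$. For almost every $\xi\in\mathbb R^d$,*
$$\limsup_{\delta\downarrow0}c_k\big(j(\cdot,\xi+\delta\theta)\big)\le c_k\big(j(\cdot,\xi)\big).\tag{3.3}$$

*Proof.* Put $m_l(\xi)=1_{S_l}\,j(\cdot,\xi)$ and $h_l(\xi)=c_k(m_l(\xi))$. By $(j_2)$, the Borel function $h_l$ is nondecreasing in the direction $e_l$ on every line parallel to $e_l$, the origin being removed. By Fubini's theorem, for almost every $\xi\neq0$ and all $l$, we have $h_l(\xi+se_l)\to h_l(\xi)$ as $s\downarrow0$.

Fix such a $\xi$, and let $s=L\delta$ be small. Condition $(j_2)$ gives $m_l(\xi)\le m_l(\xi+se_l)$ and $j(\cdot,\xi+\delta\theta)\le\sum_l m_l(\xi+se_l)$. We change the summands one at a time and use Lemma 2.1 iii) at each step. This yields
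$$c_k\big(j(\cdot,\xi+\delta\theta)\big)-c_k\big(j(\cdot,\xi)\big)\le\sum_l\big(h_l(\xi+se_l)-h_l(\xi)\big)\to0 .\qquad\square$$

*Proof of Theorem 3.1.* We write $\Phi_n=\Phi_{j_n}$ and $\Phi=\Phi_j$. Steps 1–3 prove sufficiency and Steps 4–5 prove necessity.

*Step 1. A partition of the space of displacements.* Assume that $D(j_n,j)\to0$. It is enough to show that every subsequence has a further subsequence along which $(M_1)$ and $(M_2)$ hold. By (3.2), we may thus assume that $\Delta_k(j_n(\cdot,\xi),j(\cdot,\xi))\to0$ for all $k$ and all $\xi$ in a set $\Xi$ of full measure. Theorem 2.2 then applies to these weights for each $\xi\in\Xi$.

For small $\delta>0$, we cover the shell $\{(L+2)\delta\le|y|\le1/\delta\}$ by finitely many open balls $B(\xi_i,\delta)$ which meet it and have centers $\xi_i\in\Xi$. In particular, $|\xi_i|>(L+1)\delta$. We choose Lipschitz functions $\eta_i\ge0$, supported in these balls, such that $\sum\eta_i\le1$ everywhere and $\sum\eta_i=1$ on the shell. For $v\in X$ we set
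$$\chi_i(v)=\eta_i(v-\delta\theta)\in H,\qquad\kappa=(2L+2)\delta .$$
Then
$$\sum_i\chi_i(v)=1\quad\text{where }\ \kappa\le|v|\le\delta^{-1}-L\delta.\tag{3.4}$$
Consider a point of $\Gamma$ where $\chi_i(v)>0$. There $|v-\delta\theta-\xi_i|<\delta$, so that $|v-\xi_i|<(L+1)\delta$ and $v\ne0$. By (1.3),
$$\big(v-(L+1)\delta\theta\big)\cdot\nu\le\xi_i\cdot\nu\le v\cdot\nu .$$
Consequently, for every $j'\in\mathcal J$,
$$j'\big(x,v-(L+1)\delta\theta\big)\le j'(x,\xi_i)\le j'(x,v)\quad\text{where }\chi_i(v)>0.\tag{3.5}$$

*Step 2. Proof of $(M_2)$.* Let $v_n\rightharpoonup v$. Then $\chi_i(v_n)\rightharpoonup\chi_i(v)$ in $H$. By (3.5) and Theorem 2.2 i),
$$\liminf_n\Phi_n(v_n)\ge\liminf_n\sum_i\int_\Gamma\chi_i(v_n)\,j_n(x,\xi_i)\,da\ge\int_\Gamma\sum_i\chi_i(v)\,j(x,\xi_i)\,da .$$
Suppose that $v(x)\ne0$ and $\delta$ is small. By (3.4), the last integrand is a convex combination of values of $j(x,\cdot)$ at points within $(L+1)\delta$ of $v(x)$. Its lower limit as $\delta\to0$ is therefore at least $j(x,v(x))$. This is also true when $v(x)=0$. Fatou's lemma, along a sequence $\delta\to0$, gives $(M_2)$.

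*Step 3. Proof of $(M_1)$.* Let $\Phi(v)<\infty$. The fields $(1\wedge R/|v|)v$ converge to $v$ in $X$ as $R\to\infty$, and by (3.1) their energy $\Phi$ is at most $\Phi(v)$. By a diagonal argument, we may assume that $v$ is bounded. We take $\delta$ so small that $|v|\le\delta^{-1}-L\delta$, and define
$$\zeta=1\wedge(|v|/\kappa-1)^+,\qquad w=\zeta\,\big(v-(L+1)\delta\theta\big).$$
With $C$ independent of $\delta$, we have $|w-v|\le C\delta$ and $|\nabla w-\nabla v|\le C|\nabla v|1_{\{|v|\le2\kappa\}}+C\delta$. Since $\nabla v=0$ on $\{v=0\}$, it follows that $w\to v$ in $X$ as $\delta\to0$.

Fix $\delta$. Theorem 2.2 ii) provides $\chi_{i,n}\to\chi_i(v)$ in $H$ such that $0\le\chi_{i,n}\le\chi_i(v)$ and
$$\limsup_n\int_\Gamma\chi_{i,n}\,j_n(x,\xi_i)\,da\le\int_\Gamma\chi_i(v)\,j(x,\xi_i)\,da .$$
Let $s_n=\sum_i\chi_{i,n}\in[0,1]$ and $v_n=s_nw$. Both factors are bounded, so $v_n\to w\sum_i\chi_i(v)$ in $X$. This limit equals $w$, by (3.4). Moreover, (3.1) and (3.5) give
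$$j_n(x,v_n)\le s_n\,j_n\big(x,v-(L+1)\delta\theta\big)\le\sum_i\chi_{i,n}\,j_n(x,\xi_i).$$
We integrate and use (3.5) once more to find that $\limsup\Phi_n(v_n)\le\Phi(v)$. A diagonal argument in $\delta$ gives $(M_1)$.

*Step 4. A lower bound for the capacities.* Assume now that $\Phi_n\xrightarrow{M}\Phi$. Fix $k$ and a vector $\xi\ne0$ satisfying (3.3). Put $m_n=j_n(\cdot,\xi)$ and $m=j(\cdot,\xi)$. For an integer $N\ge1$, let $t=k/N$ and $\psi_i(r)=1\wedge(r/t-i)^+$, $0\le i<N$. For $r\in[0,k]$,
$$t\sum_i\psi_i(r)=r,\qquad t\cdot\#\{i:\psi_i(r)=1\}\ge(r-t)^+ .\tag{3.6}$$

Along a subsequence which realizes $\liminf c_k(m_n)$, the minimizers $z_n=z_{m_n,k}$ converge weakly to some $z$ with $0\le z\le k$. Using (3.1), $(M_2)$ and (3.6), we obtain
$$\liminf_n\Psi_{m_n}(z_n)\ge\liminf_n\ t\sum_i\Phi_n(\psi_i(z_n)\xi)\ge t\sum_i\Phi(\psi_i(z)\xi)\ge\int_\Gamma m\,(z-t)^+da .$$
We let $N\to\infty$ and use the weak lower semicontinuity of the norm to deduce that
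$$\liminf_n c_k(m_n)\ge c_k(m).\tag{3.7}$$

*Step 5. An upper bound for the capacities.* Let $0<(L+1)\delta<|\xi|$ and $\widetilde m=j(\cdot,\xi+\delta\theta)$. By $(j_2)$ we have $\widetilde m\ge m$. Put $y=z_{\widetilde m,k}$ and $v^i=\psi_i(y)(\xi+\delta\theta)$. By (3.1) and (3.6), $t\sum_i\Phi(v^i)\le\Psi_{\widetilde m}(y)$. Let $v_n^i\to v^i$ be sequences given by $(M_1)$, and set
$$q_n=\sum_i|v_n^i-v^i|,\qquad y_n=\Big(y-t-\frac k\delta\,q_n\Big)^+ .$$
Then $q_n\to0$ and $y_n\to(y-t)^+$ in $H$.

Consider a point of $\Gamma$ where $y_n>0$, so that $q_n<\delta$. For each $i$ with $\psi_i(y)=1$ we have $|v_n^i-\xi-\delta\theta|<\delta$. Hence $v_n^i\ne0$ and $v_n^i\cdot\nu\ge\xi\cdot\nu$, and $(j_2)$ gives $m_n\le j_n(x,v_n^i)$. By (3.6), there are at least $y_n/t$ such indices. Therefore
$$m_ny_n\le t\sum_i j_n(x,v_n^i)\quad\text{on }\Gamma,$$
and $\limsup\Psi_{m_n}(y_n)\le\Psi_{\widetilde m}(y)$. We also have $\Psi_m(y_n)\le\Psi_{\widetilde m}(y)$, since $m\le\widetilde m$ and $0\le y_n\le y$. Taking $y_n$ as a competitor, we find that
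$$\limsup_n c_k\Big(\frac{m_n+m}2\Big)\le\frac12\|(y-t)^+-k\|_H^2+\Psi_{\widetilde m}(y).$$
The right-hand side tends to $c_k(\widetilde m)$ as $N\to\infty$. We then let $\delta\to0$ and use (3.3) to bound the left-hand side by $c_k(m)$.

Together with (3.7), this shows that $\Delta_k(m_n,m)\to0$ for every $k$ and almost every $\xi$. Since $0\le\Delta_k\le k^2|\Omega|$, dominated convergence in (3.2) gives $D(j_n,j)\to0$. □

## 4. THE MODEL

The boundary is divided into three measurable parts. The body is clamped on $\Gamma_1$, loaded on $\Gamma_2$, and may touch the foundation on $\Gamma_3$. We denote by $\mathbb S^d$ the space of symmetric matrices, by $\varepsilon(u)$ the symmetric gradient, and by $\sigma_\nu,\sigma_\tau$ the normal and tangential parts of $\sigma\nu$.

**Problem $Q$.** Find a displacement $u$ and a stress $\sigma$ such that
$$\sigma=\mathcal E\varepsilon(u),\quad \operatorname{Div}\sigma+f_0=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_1,\qquad \sigma\nu=f_2\ \text{ on }\Gamma_2,$$
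$$-\sigma_\nu\in\partial p(x,u_\nu),\qquad\sigma_\tau=0\quad\text{on }\Gamma_3 .$$

We fix constants $0<a_0\le a_1$ and $\gamma>0$. The data are called *admissible* if they satisfy the following conditions.

$(\mathcal E)$ The tensor is measurable, $\mathcal E_{ijkl}=\mathcal E_{klij}=\mathcal E_{jikl}$, and $a_0|\tau|^2\le\mathcal E\tau\cdot\tau\le a_1|\tau|^2$ for all $\tau\in\mathbb S^d$.

$(\Gamma)$ $\operatorname{meas}(\Gamma_1)\ge\gamma$.

$(p)$ The function $p:\Gamma_3\times\mathbb R\to[0,\infty]$ is jointly measurable. Each $p(x,\cdot)$ is convex, lower semicontinuous and zero on $(-\infty,0]$.

Condition $(p)$ includes the Signorini condition with a nonnegative gap and monotone normal compliance laws. We define $j(x,\cdot)$ to be the indicator function of $\{0\}$ on $\Gamma_1$ and zero on $\Gamma_2$. On $\Gamma_3$ we put $j(x,\xi)=p(x,\xi\cdot\nu(x))$. Since $p(x,\cdot)$ is nondecreasing, $j\in\mathcal J$.

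The *rigid-plastic layer* corresponds to
$$p(x,r)=F(x)\,r^+\ \text{ if }r\le g(x),\qquad p(x,r)=\infty\ \text{ if }r>g(x),\tag{4.1}$$
where $F:\Gamma_3\to[0,\infty)$ and $g:\Gamma_3\to[0,\infty]$ are measurable. In this case we write $j=j_{F,g}$ and
$$K_g=\{v\in X: v=0\text{ on }\Gamma_1,\ v_\nu\le g\text{ on }\Gamma_3\}.$$
The model of [14] is the case where $F\in L^2(\Gamma_3)$ and $g$ is a positive constant.

We set
$$\langle Au,v\rangle=a(u,v)=\int_\Omega\mathcal E\varepsilon(u)\cdot\varepsilon(v)\,dx,\qquad\langle f,v\rangle=\int_\Omega f_0\cdot v\,dx+\int_\Gamma f_2\cdot v\,da,\tag{4.2}$$
with $f_2$ extended by zero outside $\Gamma_2$. The weak formulation of Problem $Q$ is Problem $\mathcal P$, which makes sense for every $f\in X^*$. It is equivalent to the inclusion
$$f-Au\in\partial\Phi_j(u).\tag{4.3}$$

Finally, there is a constant $c_K$, depending only on $\Omega$ and $\gamma$, such that
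$$\|v\|_X\le c_K\|\varepsilon(v)\|_{L^2(\Omega)}\quad\text{if }\operatorname{meas}\{x\in\Gamma:v(x)=0\}\ge\gamma.\tag{4.4}$$
Otherwise there are such fields with $\|v_n\|_X=1$ and $\varepsilon(v_n)\to0$. By Korn's second inequality and compactness, a subsequence converges in $X$, and almost everywhere on $\Gamma$, to a nonzero rigid displacement. This limit vanishes on a subset of $\Gamma$ of measure at least $\gamma$. That is impossible, because its zero set is empty or an affine subspace of dimension at most $d-2$.

## 5. EXISTENCE, UNIQUENESS AND CONVERGENCE RESULTS

For each $n$ we consider admissible data $\mathcal E_n,\Gamma_{1n},\Gamma_{2n},\Gamma_{3n},p_n$, with the same constants $a_0,a_1,\gamma$. We denote by $j_n,a_n,A_n$ the associated objects, where the subscript $n$ on a bilinear form always refers to these data. We introduce the following condition.

$(E)$ $\ \mathcal E_n\rightharpoonup\mathcal E$ weakly\* in $L^\infty(\Omega)$, and $\operatorname{Div}(\mathcal E_n\tau)\to\operatorname{Div}(\mathcal E\tau)$ strongly in $H^{-1}(\Omega)^d$ for every constant $\tau\in\mathbb S^d$.

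Our main result is the following.

**THEOREM 5.1.** *Assume that the data of Problems $\mathcal P$ and $\mathcal P_n$ are admissible, with common constants. The following statements hold.*

i) *For each $f\in X^*$, these problems have unique solutions $u(f)$ and $u_n(f)$.*

ii) *The three properties below are equivalent.*

(a) *$u_n(f_n)\to u(f)$ in $X$ whenever $f_n\to f$ in $X^*$.*

(b) *$u_n(f)\to u(f)$ in $X$ for every body force $f\in C_c^\infty(\Omega)^d$, with zero tractions.*

(c) *Condition $(E)$ holds and $D(j_n,j)\to0$.*

By compactness, (a) applies to loads of the form (4.2) with $f_{0n}\rightharpoonup f_0$ in $L^2(\Omega)^d$ and $f_{2n}\rightharpoonup f_2$ in $L^2(\Gamma)^d$.

We first examine condition $(E)$. Conditions of this kind are familiar in homogenization, where they express that no corrector is needed; see [18].

**LEMMA 5.2.** *Put $B_n=\mathcal E_n-\mathcal E$. The following statements are equivalent.*

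i) *Condition $(E)$ holds.*

ii) *$A_nv\to Av$ in $X^*$ for each $v\in X$.*

iii) *$\operatorname{Div}(B_n\varepsilon(v))\to0$ in $H^{-1}(\Omega)^d$ for each $v\in C_c^\infty(\Omega)^d$.*

*Proof.* Let $\{w_n\}$ be any bounded sequence in $X$, let $\tau\in\mathbb S^d$ and $\zeta\in C_c^\infty(\Omega)$. We denote by $\odot$ the symmetrized tensor product. If $B_n\rightharpoonup0$ weakly\*, then the precompactness of $\{w_n\}$ in $L^2$ gives
$$\int_\Omega B_n\tau\cdot\varepsilon(\zeta w_n)\,dx-\int_\Omega\zeta B_n\tau\cdot\varepsilon(w_n)\,dx=\int_\Omega B_n\tau\cdot(w_n\odot\nabla\zeta)\,dx\to0.\tag{5.1}$$

Assume i). The first integral in (5.1) tends to zero, and hence so does the second. The fields $\zeta\tau$ span a dense subspace of $L^2(\Omega;\mathbb S^d)$ and $\{B_n\}$ is bounded. Thus $\int_\Omega B_n\varepsilon(v)\cdot\varepsilon(w_n)\,dx\to0$ for each $v\in X$, which is ii). Clearly ii) implies iii).

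Assume iii), and let $B$ be a weak\* cluster point of $\{B_n\}$. Then $\int_\Omega B\varepsilon(v)\cdot\varepsilon(w)\,dx=0$ for all $v,w\in C_c^\infty(\Omega)^d$. We take $v$ and $w$ to be constant vectors multiplied by $t^{-1}\zeta(x)\sin(t\,b\cdot x)$, and let $t\to\infty$. This gives $\sum_{j,l}B_{ijkl}b_jb_l=0$ for every $b\in\mathbb R^d$. Hence $B_{ijkl}$ is antisymmetric in $(j,l)$. As it is also symmetric in $(i,j)$, it vanishes. Therefore $B_n\rightharpoonup0$ weakly\*.

Now choose $v\in C_c^\infty(\Omega)^d$ with $\varepsilon(v)=\tau$ on the support of $\zeta$. By iii), the first integral in (5.1) tends to zero, and hence so does the second. Letting $\zeta\to1$ in $L^2(\Omega)$, we obtain $\int_\Omega B_n\tau\cdot\varepsilon(w_n)\,dx\to0$. This proves i). □

*Proof of Theorem 5.1.* i) The functional $J$ is proper and lower semicontinuous. By (4.4), it is strongly convex on the closed subspace $\{v=0\text{ on }\Gamma_1\}$, which contains its domain. It therefore has a unique minimizer, and the same holds for each $n$. Moreover, $u(0)=u_n(0)=0$. By (4.3) and the monotonicity of the subdifferential,
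$$\text{the maps }u(\cdot)\text{ and }u_n(\cdot)\text{ are Lipschitz continuous, with constant }c_K^2/a_0.\tag{5.2}$$

ii) The functionals defined by $C_c^\infty(\Omega)^d$ are dense in $X^*$, since $X$ is reflexive and only $v=0$ annihilates all of them. Together with (5.2), this shows that (a) and (b) are equivalent.

Assume (c). Let $f\in X^*$, $u=u(f)$ and $\mu=f-Au\in\partial\Phi_j(u)$. By Theorems 3.1 and 1.1, there are $\widetilde u_n\to u$ and $\mu_n\to\mu$ with $\mu_n\in\partial\Phi_{j_n}(\widetilde u_n)$. Put $\widetilde f_n=A_n\widetilde u_n+\mu_n$. Then $\widetilde u_n=u_n(\widetilde f_n)$, and Lemma 5.2 gives $\widetilde f_n\to f$. If $f_n\to f$, then (5.2) yields $u_n(f_n)-\widetilde u_n\to0$. Hence (a) holds.

Conversely, assume (a). Let $v\in C_c^\infty(\Omega)^d$. Since $v$ minimizes $\Phi_j$, we have $u(Av)=v$, and so $v_n=u_n(Av)\to v$. Adding a field $w\in H_0^1(\Omega)^d$ does not change $\Phi_{j_n}$. Thus $\langle A_nv_n,w\rangle=\langle Av,w\rangle$ for such $w$, and
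$$|\langle A_nv-Av,w\rangle|=|\langle A_n(v-v_n),w\rangle|\le a_1\|v-v_n\|_X\|w\|_X .$$
By Lemma 5.2, condition $(E)$ holds and $A_n\to A$ pointwise.

Now let $\mu\in\partial\Phi_j(u)$ and $f=Au+\mu$. Then $u_n(f)\to u(f)=u$. The elements $f-A_nu_n(f)$ belong to $\partial\Phi_{j_n}(u_n(f))$ and converge to $\mu$. Theorem 1.1 gives $\Phi_{j_n}\xrightarrow{M}\Phi_j$, and Theorem 3.1 gives $D(j_n,j)\to0$. □

For the rigid-plastic layer with a fixed partition of $\Gamma$, the criterion reads
$$2\,\mathcal C\big(j_{(F_n+F)/2,\;g_n\wedge g}\big)-\mathcal C(j_{F_n,g_n})-\mathcal C(j_{F,g})\to0 .$$
When the yield limits are bounded in $L^2$, it splits into two conditions. For measurable $S\subset\Gamma$, let
$$\operatorname{cap}(S)=\min\{\|w\|_H^2:w=1\text{ a.e. on }S\},$$
and define
$$T(g)=\int_{\mathbb R^d}\operatorname{cap}\big(\Gamma_1\cup\{x\in\Gamma_3:\xi\cdot\nu(x)>g(x)\}\big)\,e^{-|\xi|}\,d\xi .$$

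**COROLLARY 5.3.** *Assume that the partition of $\Gamma$ is fixed, the contact laws are of the form (4.1), $F\in L^2(\Gamma_3)$, and $\{F_n\}$ is bounded in $L^2(\Gamma_3)$. Then $D(j_{F_n,g_n},j_{F,g})\to0$ if and only if*
$$2T(g_n\wedge g)-T(g_n)-T(g)\to0\tag{5.3}$$
*and*
$$\int_{\Gamma_3}(F_n-F)\,v_\nu^+\,da\to0\qquad\forall\,v\in K_g.\tag{5.4}$$

*Proof.* If a weight $m$ equals $\infty$ on $S$ and $0$ elsewhere, then $c_k(m)=\frac12k^2\operatorname{cap}(S)$. Hence $\mathcal C(j_{0,g})=3T(g)$. By Theorem 3.1, (5.3) is equivalent to the Mosco convergence of the indicator functions of $K_{g_n}$ to that of $K_g$.

The boundary energy for $j_{F_n,g_n}$ is the indicator function of $K_{g_n}$ plus $\Lambda_n(v)=\int_{\Gamma_3}F_nv_\nu^+\,da$. If $v_n\rightharpoonup v$, then $\{\Lambda_n(v_n)\}$ is bounded and $\Lambda_n(v_n)-\Lambda_n(v)\to0$, by compactness of the trace. It follows that (5.3) and (5.4) imply $(M_1)$ and $(M_2)$ for the boundary energies.

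Conversely, the same boundedness shows that $(M_1)$ and $(M_2)$ for these energies imply $(M_1)$ and $(M_2)$ for the indicator functions. For $v\in K_g$ and a sequence $\{v_n\}$ given by $(M_1)$, we also get $\Lambda_n(v_n)\to\int_{\Gamma_3}Fv_\nu^+\,da$. This gives (5.4), and Theorem 3.1 completes the proof. □

The sets which define $T(g)$ depend on the normal. The next example shows that they cannot be replaced by the level sets of $g$.

**Example 5.4.** For each $k\ge1$, choose a periodic set $Z_k\subset(0,1)$ of measure $2^{-k-1}$ such that $\|\varphi\|_{L^2}\le k^{-1}\|\varphi\|_{H^{1/2}}$ whenever $\varphi=0$ on $Z_k$. By the compactness of $H^{1/2}(0,1)\subset L^2(0,1)$, this holds if the period is small enough. The set $Z=\bigcup_kZ_k$ has measure at most $1/2$, and every function in $H^{1/2}(0,1)$ which vanishes on $Z$ is zero.

Let $b(s)=\int_0^s(2\cdot1_Z-1)$ and $\Omega=\{0<x_1<1,\ -2<x_2<b(x_1)\}$. Let $\Gamma_1$ be the bottom side and $\Gamma_3$ the graph of $b$. Take $g=1$, and let $g'=1$ above $Z$ and $g'=2$ elsewhere. For scalar $\varphi\in H$, the constraints $\varphi\le g$ and $\varphi\le g'$ on $\Gamma_3$ are equivalent, as we see by considering $(\varphi-1)^+$. However, the normal takes one value $\nu_1$ above $Z$ and an orthogonal value $\nu_2$ on the rest of $\Gamma_3$. A field equal to $2\nu_2$ near $\Gamma_3$ and to zero on $\Gamma_1$ belongs to $K_{g'}\setminus K_g$. Thus the two scalar obstacle problems coincide, while the two contact problems differ.

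From the mechanical point of view, Theorem 5.1 shows that the material and the foundation cannot compensate for each other. If the displacements converge strongly under every body force, then each of them must converge separately, in the sense of (c).

## 6. A HÖLDER ESTIMATE

In this section the contact law is (4.1). We fix admissible data $\mathcal E,\Gamma_1,\Gamma_2,\Gamma_3,F$ and a load (4.2) with $\|f_0\|_{L^2(\Omega)}+\|f_2\|_{L^2(\Gamma)}\le M$. We denote by $u_g$ the solution and by $\Phi_g$ the boundary energy for the thickness $g$.

For measurable $g,h:\Gamma_3\to[0,\infty]$ we define
$$\varrho(g,h)=\inf\{\|\varphi\|_H:\ \varphi\ge\omega\text{ on }\Gamma_3\},\qquad\omega=\Big|\frac1{1+g}-\frac1{1+h}\Big| .$$
Since $\omega\le1$, for every $\delta>0$ we have
$$\varrho(g,h)\le\delta|\Omega|^{1/2}+\operatorname{cap}(\{\omega>\delta\})^{1/2}.$$
Hence $\varrho(g_n,g)\to0$ if $g_n\to g$ in capacity. For finite thicknesses, $\varrho(g,h)\le|\Omega|^{1/2}\|g-h\|_{L^\infty}$, and $\varrho(g,h)\le\|w\|_H$ if $g-h$ is the trace of $w\in H$ on $\Gamma_3$.

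**THEOREM 6.1.** *There are $\alpha>0$, depending only on $\Omega,\gamma,a_1/a_0$, and $C>0$, depending only on $\Omega,\gamma,a_0,a_1,M$, such that*
$$\|u_g-u_h\|_X\le C\,\varrho(g,h)^\alpha\tag{6.1}$$
*for all measurable $g,h:\Gamma_3\to[0,\infty]$.*

In particular, the constants do not depend on $F$ or on the shape of $\Gamma_1$ and $\Gamma_3$. Below, $C$ denotes any constant with the dependence stated in the theorem. By (5.2), $\|u_g\|_X\le C$.

**LEMMA 6.2.** *There is $\beta\in(0,1)$, depending only on $\Omega,\gamma,a_1/a_0$, such that $u=u_g$ satisfies*
$$\|(|u|-R)^+\|_H^2\le CR^{-\beta},\qquad\big\||u|\wedge\varphi\big\|_H^2\le C\|\varphi\|_H^\beta\tag{6.2}$$
*for all $R\ge1$ and all $\varphi\in H$ with $\operatorname{ess\,inf}\varphi>0$ and $\|\varphi\|_H\le1$.*

*Proof.* Let $\psi\in H$ satisfy $0\le\psi\le1$ and $|u||\nabla\psi|\in L^2(\Omega)$. By (3.1), $\Phi_g((1-\psi^2)u)\le\Phi_g(u)$. Hence (4.3) gives $a(u,\psi^2u)\le\langle f,\psi^2u\rangle$. We combine this inequality with the identity
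$$a(\psi u,\psi u)=a(u,\psi^2u)+\int_\Omega\mathcal E(u\odot\nabla\psi)\cdot(u\odot\nabla\psi)\,dx$$
and with (4.4). Putting $C_0=c_K^2a_1/a_0$, we obtain
$$\int_{\{\psi=1\}}|\nabla u|^2dx\le C_0\int_\Omega|u|^2|\nabla\psi|^2dx+C\big(\|\psi u\|_{L^2(\Omega)}+\|\psi u\|_{L^2(\Gamma)}\big).\tag{6.3}$$

We apply (6.3) twice, with $0<s\le1$. First, let
$$I(s)=\int_{\{|u|\ge1/s\}}|\nabla u|^2dx,\qquad\psi=1\wedge(s|u|-1)^+ .$$
Then $|u||\nabla\psi|\le2|\nabla u|1_{\{1/s<|u|<2/s\}}$ and $|\psi u|\le s|u|^2$. Since $u$ is bounded in $L^4(\Omega)^d$ and $L^4(\Gamma)^d$, we get
$$I(s/2)\le8C_0\big(I(s)-I(s/2)\big)+Cs.\tag{6.4}$$

Second, let $\varphi_0=\varphi/\|\varphi\|_H$ and
$$I(s)=\int_{\{|u|\le s\varphi_0\}}|\nabla u|^2dx,\qquad\psi=1\wedge\Big(2-\frac{2|u|}{s\varphi_0}\Big)^+ .$$
Then $|\psi u|\le s\varphi_0$ and
$$|u||\nabla\psi|\le\big(2|\nabla u|+2s|\nabla\varphi_0|\big)1_{\{s\varphi_0/2<|u|<s\varphi_0\}} .$$
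Thus (6.4) holds for this function $I$ as well.

In both cases $I$ is nondecreasing, $I\le C$, and (6.4) gives $I(s/2)\le\vartheta I(s)+Cs$ with $\vartheta=8C_0/(1+8C_0)<1$. Choose $\beta\in(0,1)$ with $2^{-\beta}>\vartheta$. Iteration yields $I(s)\le Cs^\beta$ for $0<s\le1$. With the first choice of $I$,
$$\|(|u|-R)^+\|_H^2\le I(1/R)+R^{-2}\|u\|_{L^4(\Omega)}^4 .$$
With the second, $\||u|\wedge\varphi\|_H^2\le I(\|\varphi\|_H)+\|\varphi\|_H^2$. These bounds imply (6.2). □

*Proof of Theorem 6.1.* Let $\varphi\ge\omega$ on $\Gamma_3$. Replacing $\varphi$ by $|\varphi|$ plus an arbitrarily small positive constant, we may assume that $\operatorname{ess\,inf}\varphi>0$. Put $s=\|\varphi\|_H$. Since the solutions are bounded in $X$, it is enough to treat the case $s\le1/64$. We set $R=s^{-1/3}$ and
$$q=|u_g|\wedge(4R^2\varphi)+(|u_g|-R)^+ .$$
Then $q\ge0$, $q=0$ on $\Gamma_1$, and Lemma 6.2 gives $\|q\|_H\le Cs^{\beta/6}$.

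We claim that $u_{g\nu}-q\le h$ on $\Gamma_3$. Let $r=u_{g\nu}\wedge R$, so that $u_{g\nu}-r\le(|u_g|-R)^+$. If $r\le h$, the claim follows. If $r>h$, then $h<r\le g$ and
$$r-h=(1+r)(1+h)\Big(\frac1{1+h}-\frac1{1+r}\Big)\le4R^2\varphi .$$
Since also $r-h\le|u_g|$, the claim follows again.

By (1.3), the field $u_g-q\theta$ belongs to $K_h$, and its normal component is at most $u_{g\nu}$. Therefore $\Phi_h(u_g-q\theta)\le\Phi_g(u_g)$. Exchanging $g$ and $h$, we find $q'$ with $\|q'\|_H\le Cs^{\beta/6}$ and $\Phi_g(u_h-q'\theta)\le\Phi_h(u_h)$.

We test (4.3) for $u_g$ with $u_h-q'\theta$, and for $u_h$ with $u_g-q\theta$. Adding the two inequalities, we obtain
$$a(u_g-u_h,u_g-u_h)\le\langle f-Au_g,q'\theta\rangle+\langle f-Au_h,q\theta\rangle\le Cs^{\beta/6}.$$
We use (4.4) and take the infimum over $\varphi$ to get (6.1) with $\alpha=\beta/12$. □

We can now give sufficient conditions which are easy to verify.

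**COROLLARY 6.3.** *Consider admissible data of the form (4.1), with common constants and a fixed partition of $\Gamma$. Assume that $(E)$ holds, $F_n\rightharpoonup F$ in $L^2(\Gamma_3)$, $\varrho(g_n,g)\to0$, and the body forces and tractions converge weakly in $L^2$. Then $u_n\to u$ in $X$.*

*Proof.* Theorem 6.1, applied with a fixed tensor and zero yield limit, gives property (b) of Theorem 5.1 for the laws $j_{0,g_n}$ and $j_{0,g}$. Hence $D(j_{0,g_n},j_{0,g})\to0$, which is (5.3). Condition (5.4) follows from the weak convergence of $F_n$. We conclude by Corollary 5.3 and Theorem 5.1. □

Theorem 5.1 ii) of [14] is the particular case in which $\mathcal E_n=\mathcal E$, $F_n\to F$ strongly, and $g_n\to g$ are positive constants.

We do not determine the best exponent in (6.1). Our last example shows that in dimension three no exponent is valid for all ellipticity bounds. It adapts De Giorgi's construction [5], whose relevance to elasticity was noted in [12].

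**Example 6.4.** Let $r=|x|$ and $\Omega=\{x\in\mathbb R^3:r<1,\ x_3>0\}$. Let $\Gamma_1$ be the hemisphere and $\Gamma_3=\{x_3=0,\ r<1/2\}$, and take $F=0$ and $g=0$. For $\lambda\in(-1/2,0)$ we set
$$P=\frac{x\otimes x}{r^2},\qquad U=\lambda P+(\mathrm{Id}-P),\qquad V=2P+(\lambda+1)(\mathrm{Id}-P).$$
Since $U\cdot V=4\lambda+2>0$, the tensor
$$\mathcal E\tau=\tau-\frac{\tau\cdot U}{|U|^2}\,U+\frac{\tau\cdot V}{U\cdot V}\,V$$
is symmetric and positive definite, and $\mathcal EU=V$. By rotational invariance, its bounds do not depend on $x$.

The field $w=r^{\lambda-1}x$ belongs to $X$ and $\varepsilon(w)=r^{\lambda-1}U$. Its stress $r^{\lambda-1}V$ is divergence free, because the divergence is radial with component $[2(\lambda-1)+2(1-\lambda)]r^{\lambda-2}=0$. On the flat boundary, its traction is $(\lambda+1)r^{\lambda-1}\nu$.

Let $u=-\zeta(r)w$, where $\zeta$ is smooth, equal to $1$ on $[0,1/2]$ and to $0$ near $1$. The forces $f_0=-\operatorname{Div}\mathcal E\varepsilon(u)$ in $\Omega$ and $f_2=(\mathcal E\varepsilon(u))\nu$ on $\Gamma_2$ are bounded. For $v\in X$ vanishing on $\Gamma_1$, Green's formula gives
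$$a(u,v)-\langle f,v\rangle=-(\lambda+1)\int_{\Gamma_3}r^{\lambda-1}v_\nu\,da.\tag{6.5}$$
Indeed, for smooth $v$ the flux through a hemisphere of radius $t$ is $O(t^{\lambda+1})$, and the formula extends by density because $r^{\lambda-1}\in L^{4/3}(\Gamma_3)$. As $u_\nu=0$ on $\Gamma_3$, (6.5) shows that $u=u_g$.

For $0<t<1/4$, let $h=\infty$ on $\{r<t\}$ and $h=0$ elsewhere. The function $(2-r/t)^+$ shows that $\varrho(g,h)\le Ct^{1/2}$. The field $v=(1-r/t)^+(0,0,-1)$ satisfies $\|v\|_X\le Ct^{1/2}$ and $u_h\pm v\in K_h$. Thus $a(u_h,v)=\langle f,v\rangle$, and (6.5) gives $a(u_h-u_g,v)=c\,t^{\lambda+1}$ with $c>0$. It follows that
$$\|u_h-u_g\|_X\ge c'\,t^{\lambda+1/2}$$
with $c'>0$ independent of $t$. Hence (6.1) can hold only if $\alpha\le2\lambda+1$, and this number tends to zero as $\lambda\to-1/2$.

Background on the numerical treatment of the contact laws considered here, and on the capacities used above, can be found in [10] and [9, 13], respectively.
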